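# WHICH EDGES DOES THE EDGE-PRESERVING FUNCTIONAL PRESERVE?

Claude

*Autonomous unpublished manuscript*

Two-phase methods for impulse noise restore the noisy pixels by minimizing a sum of terms $\varphi(u(z)-u(z'))$ over horizontal and vertical neighbours. We ask which edges the minimizer can have at the centre of a square of noisy pixels of radius $R$, when its gray levels range over an interval of length $h$. The potential $\varphi$ is even, differentiable and strictly convex, with $\varphi(0)=0$. We prove that the horizontal and the vertical difference cannot both exceed $6h/R$, whatever the potential. A difference exceeding $7h/R$ persists without loss along a horizontal or vertical strip up to the side of the square. The largest possible difference is determined, up to absolute constants in its value and in $h/R$, by the function $s\varphi'(s)-\varphi(s)$. For the potential $\sqrt{t^2+\alpha}$, horizontal edges survive above a contrast threshold of order $R\sqrt\alpha$, while a diagonal edge is blurred for every $\alpha>0$. The upper bounds pass to $C^1$ solutions of the corresponding planar differential equation.

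*Keywords:* impulse noise, edge-preserving regularization, interior gradient estimate, orthotropic functional, maximum principle

*Classification:* 68U10, 49N60, 39A14, 90C25

## 1. INTRODUCTION

Variational methods are preferred to median filters because they are expected to keep edges sharp. Kimiaei and Rostami [12] minimize an *edge-preserving functional* by a hybrid conjugate gradient method, and their restorations improve as the smoothing parameter $\alpha$ decreases. This suggests a question about the minimizer itself. Where all pixels have been lost, which edges can it contain, and can every edge be kept by a suitable choice of the potential or of $\alpha$?

### 1.1. Review of the two-phase model

The first phase detects a set $\mathcal N$ of noisy pixels [8]. The second phase keeps all other pixels fixed and minimizes

$$F(u):=2\sum_{\{z,z'\}}\varphi\big(u(z)-u(z')\big), \tag{1}$$

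where the sum runs over the horizontally or vertically adjacent pairs that meet $\mathcal N$, see [7, 12]. In [12], a potential is called edge-preserving if it is even and of class $C^2$ with $\varphi''>0$. Up to an additive constant, the one used there is

$$\varphi_\alpha(t):=\sqrt{t^2+\alpha}-\sqrt\alpha .$$

The minimizer stays in the dynamic range [7]. At every noisy pixel off the image border it satisfies

$$\mathcal Lu(z):=\sum_{z'\sim z}\varphi'\big(u(z')-u(z)\big)=0, \tag{2}$$

where $z'$ runs over the four neighbours of $z$.

**Notation:** Pixels are points $z=(i,j)\in\mathbb Z^2$, and paths and connectivity refer to the four neighbours. For a rectangle $Q$ of pixels, $\partial Q$ consists of its extreme rows and columns, and $Q^\circ:=Q\setminus\partial Q$. For positive integers $A,B,R$ we put $Q_{A,B}:=[-A,A]\times[-B,B]$ and $Q_R:=Q_{R,R}$. A *cell* is a $2\times2$ block of pixels. The set $\partial^+E$ consists of the pixels outside $E$ with a neighbour in $E$. For $k=1,2$,

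$$D_ku(z):=\max_\pm|u(z\pm e_k)-u(z)|,\qquad \Delta_ku(z):=u(z+e_k)-2u(z)+u(z-e_k).$$

A horizontal edge makes $D_2u$ large. A sharp corner or a sharp oblique edge has pixels where both $D_1u$ and $D_2u$ are large.

### 1.2. Background on gradient estimates

Anisotropic total variation denoising is known to favour shapes adapted to the anisotropy [9]. This does not answer our question: for $\varphi(t)=|t|$, a sharp diagonal step does minimize (1) on a square, since it is monotone along every row and column.

The continuous analogue of (1) is the *orthotropic* or *splitting-type* functional

$$\int\varphi(\partial_1U)+\varphi(\partial_2U). \tag{3}$$

Gradient regularity is known for powers [5, 6] and for classes of superlinear Orlicz potentials [13]. In the plane, locally Lipschitz solutions are $C^1$ for all strictly convex $C^1$ potentials [14]. For linear growth, Bildhauer and Fuchs [4] obtain regular minimizers when $c(1+|t|)^{-\mu}\le\varphi''\le C$ with $\mu<2$; they also allow different potentials in the two directions. The potential $\varphi_\alpha$ has $\mu=3$. In general, a bound on a solution of an orthotropic equation does not bound its gradient [15, Remark 5.4]. For radial integrands, the condition $\int^\infty t\varphi''(t)\,dt=\infty$ governs Lipschitz solvability of the Dirichlet problem [1].

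We borrow two ideas. Comparing a solution with a tangent Scherk surface and examining the sign domains of the difference comes from minimal surface theory [10, 11]. The fact that the product of the coordinates solves every splitting-type equation appears in [3].

**Contribution.** Let $\varphi$ be even, $C^1$ and strictly convex with $\varphi(0)=0$, and let $u:Q_R\to[0,h]$ solve (2) in $Q_R^\circ$. Our main estimate is

$$\min\{D_1u(0),D_2u(0)\}\le 6h/R. \tag{4}$$

It uses only the inequality $\Delta_1u\,\Delta_2u\le0$, and no ellipticity or growth constant enters. We know of no earlier estimate of this kind. We then show that a difference above $7h/R$ propagates along an axis direction to $\partial Q_R$, and that

$$s\varphi'(s)-\varphi(s)\le\varphi(80h/R)\qquad\text{for } s=D_1u(0),\ D_2u(0). \tag{5}$$

Together with the trivial bound $s\le h$, estimate (5) is optimal for every potential, up to absolute factors in $s$ and in $h/R$. For (3) in the plane, it yields a locally Lipschitz generalized minimizer with the hypothesis $\mu<2$ of [4] replaced by $\int^\infty t\varphi''=\infty$.

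The constants are not optimized, and (4) is informative only for $R\ge7$. The discrete results therefore concern large clusters of noise, as in very high noise ratios or inpainting.

**Organization.** Section 2 proves the estimates that are independent of the potential. Section 3 proves (5) and its optimality. Section 4 treats particular potentials and the continuous problem, and Section 5 concludes.

## 2. ESTIMATES INDEPENDENT OF THE POTENTIAL

We use the following assumptions, the first of them throughout.

**(H1)** The potential $\varphi\in C^1(\mathbb R)$ is even and strictly convex, and $\varphi(0)=0$.

**(H2)** On the rectangle under consideration, $0\le u\le h$, where $h>0$.

We call $u$ *balanced* at $z$ if $\Delta_1u(z)\,\Delta_2u(z)\le0$. The two terms of (2) in direction $e_k$ add up to a number with the sign of $\Delta_ku(z)$, so solutions of (2) are balanced. So are their pointwise limits, for instance as $\alpha\to0$, and so are the harmonic functions of the balanced random walks of [2] on $\mathbb Z^2$. Adding a *bilinear* function $a_0+a_1i+a_2j+a_3ij$ preserves the property.

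By (H1), for any two functions $u,v$ and $w:=u-v$,

$$\mathcal Lu(z)-\mathcal Lv(z)=\sum_{z'\sim z}c_{zz'}\big(w(z')-w(z)\big)\quad\text{with all } c_{zz'}>0. \tag{6}$$

**Lemma 2.1.** Let $E$ be finite and nonempty. Suppose that $w$ is balanced on $E$, or that $\sum_{z'\sim z}c_{zz'}(w(z')-w(z))=0$ on $E$ with positive coefficients. Then the maximum and the minimum of $w$ over $E\cup\partial^+E$ are attained on $\partial^+E$.

*Proof.* Among the maximum points choose one with the largest $i+j$. If it belonged to $E$, its right and upper neighbours would have strictly smaller values. Then $\Delta_1w$, $\Delta_2w$ and the weighted sum would all be negative there, a contradiction. The same argument applies to $-w$. □

In particular, (2) has exactly one solution in a rectangle with given boundary values, namely the minimizer of (1). It lies between the extreme boundary values.

**Lemma 2.2.** Let $u$ satisfy (H2) on a rectangle $Q$. Let $\ell:Q\to\mathbb R$ agree with $u$ at three pixels of a cell $C\subset Q$, and let $\{\ell<0\}$ be connected or empty. Suppose that either

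(a) $u$ is balanced in $Q^\circ$ and $\ell$ is affine, or

(b) $\mathcal Lu=\mathcal L\ell=0$ in $Q^\circ$.

Then there is a connected set $K\subset Q$ that meets both $C$ and $\partial Q$ and satisfies

$$0\le\ell\le u\le h\ \text{ on } K,\qquad u\le\ell\ \text{ on } Q\cap\partial^+K. \tag{7}$$

*Proof.* Put $w:=u-\ell$. There is a function $\omega$, equal to $1$ on one diagonal of $C$ and to $-1$ on the other, such that Lemma 2.1 applies to $w+\varepsilon\omega$ in $Q^\circ$ for every $\varepsilon$. In case (a), take $\omega$ bilinear. In case (b), $w$ solves a linear equation by (6). Prescribe $\omega$ on the two rows through $C$ and solve this equation row by row, upwards and downwards, choosing the end values of each new row arbitrarily.

Replacing $\omega$ by $-\omega$ if necessary, we have $w\omega\ge0$ at the fourth pixel of $C$. For small $\varepsilon>0$, the function $\tilde w:=w+\varepsilon\omega$ has the sign of $\omega$ on $C$, and the sign of $w$ wherever $w\ne0$. By Lemma 2.1, every component of $\{\tilde w>0\}$ or of $\{\tilde w<0\}$ meets $\partial Q$.

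Suppose that a simple path in $\{\tilde w>0\}$ joined the two positive pixels of $C$. Together with their diagonal it would form a Jordan curve, which the other diagonal crosses exactly once. One negative pixel would then be enclosed, and its component could not reach $\partial Q$.

Hence the two positive pixels lie in different components of $\{\tilde w>0\}$. The set $\{\ell<0\}$ is connected or empty and lies in $\{\tilde w>0\}$, so one of these two components avoids it. Call this component $K$. Since $w\ge0$ on $K$ and $w\le0$ on $Q\cap\partial^+K$, (7) follows. □

**Theorem 2.3.** Suppose that (H2) holds on $Q_{A,B}$ and that $u$ is balanced in $Q_{A,B}^\circ$. Then

$$\min\{A\,D_1u(0),\ B\,D_2u(0)\}\le6h .$$

*Proof.* Normalize $h=1$, and put $p:=D_1u(0)\le1$ and $q:=D_2u(0)\le1$. After reflections in the axes, the function

$$\ell(i,j):=u(0)+pi+qj \tag{8}$$

agrees with $u$ at three pixels of a cell $C\subset Q_1$. The set $\{\ell<0\}$ is stable under moves to the left and downwards, so it is connected or empty. Let $K$ be given by Lemma 2.2(a).

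Assume that $Ap>6$ and $Bq>6$. Then $K$ is confined to a thin oblique strip. We reach a contradiction by touching it with a bilinear function.

*Step 1: $K$ cuts off a corner.* Choose $(a,b)\in K\cap\partial Q_{A,B}$. Interchanging the axes if necessary, we may assume that $b=-B$ or $a=A$. Put $c:=-\ell(1,b)$. In the first case $c=qB-p-u(0)$, and in the second $c=p(A-1)-\ell(a,b)$. In both cases $c>4$. It follows that $b<-1$ and that all pixels of $K$ in row $b$ have $i>1$.

Follow a path in $K$ from $C$ until it first reaches row $b$, and keep the part that starts at its last visit to column $1$. This is a path $\Gamma\subset K$ in the rectangle $T:=[1,A]\times[b,B]$, joining the left side of $T$ to its bottom side.

*Step 2: the touching function.* On $T$ put $\xi:=p(i-1)$ and $\eta:=q(j-b)$, so that $\ell=\xi+\eta-c$. By (7), $c\le\xi+\eta\le c+1$ on $K\cap T$. Along $\Gamma$, the quantity $\xi-\eta$ changes sign in steps of size at most $1$. Thus some pixel of $\Gamma$ has $|\xi-\eta|\le\frac12$. At this pixel,

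$$4\xi\eta-4(c+1)\ell\ \ge\ (c+\ell)^2-\tfrac14-4(c+1)\ell\ =\ (c-\ell)^2-4\ell-\tfrac14\ >\ 0,$$

because $0\le\ell\le1$ and $c>4$. Consequently

$$\kappa:=\min\Big\{\frac{\ell}{\xi\eta}\ :\ z\in K\cap T,\ \xi\eta>0\Big\}\quad\text{satisfies}\quad 0\le\kappa<\frac1{c+1}.$$

Let $z_0=(i_0,j_0)$ attain the minimum, and put $P:=\kappa\xi\eta$. Then

$$P\le\ell\le u\ \text{ on } K\cap T,\qquad P(z_0)=\ell(z_0). \tag{9}$$

On $T_0:=[1,i_0]\times[b,j_0]$ we have $\kappa\xi<1$ and $\kappa\eta<1$, so $\ell-P$ is strictly increasing in each variable there. Hence

$$\ell<P\quad\text{on } T_0\setminus\{z_0\}. \tag{10}$$

*Step 3: the contradiction.* By (9) and (10), the connected set $T_0\setminus\{z_0\}$ avoids $K$. It therefore lies in the component $E$ of $T\setminus K$ that contains the corner $(1,b)$. Every path in $T$ from this corner to the top or right side meets $\Gamma$, so $E$ meets neither of these sides.

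Thus $E':=E\cap\{\xi\eta>0\}$ lies in $Q_{A,B}^\circ$, and each pixel of $\partial^+E'$ either belongs to $K\cap T$ or has $\xi\eta=0$. In both cases $u\ge P$ at that pixel. Since $u-P$ is balanced, Lemma 2.1 gives $u\ge P$ on $E'$, and hence on $E$. By (10), $u>\ell$ at the pixel $z_0-e_2\in\partial^+K$. This contradicts (7). □

Affine functions show that the bound is optimal up to the constant. For the minimizer $u^*$ of (1), with any noise pattern and a dynamic range of length $h$, it gives

$$\min\{D_1u^*(z),D_2u^*(z)\}\le 6h/d(z).$$

Here $d(z)\ge1$ is the maximum-norm distance from $z$ to the nearest pixel that is outside $\mathcal N$ or on the image border.

**Theorem 2.4.** Suppose that (H2) holds on $Q_R$, that $u$ is balanced in $Q_R^\circ$, and that $q:=D_2u(0)>7h/R$. Then each of the columns $1,\dots,R$, or each of the columns $-1,\dots,-R$, contains a pixel $(i,j)$ with

$$|j|\le7h/q\qquad\text{and}\qquad D_2u(i,j)\ge q .$$

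The same holds with the axes interchanged.

*Proof.* By Theorem 2.3, $p:=D_1u(0)\le6h/R$. Take $\ell$ as in (8) and $K$ from Lemma 2.2(a). On $K$ we have $q|j|\le h+pR\le7h$, so $|j|<R$. Hence $K$ reaches the left or the right side of $Q_R$, and it meets every column on the way. If $z$ is the lowest pixel of $K$ in such a column, then (7) gives

$$u(z)-u(z-e_2)\ge\ell(z)-\ell(z-e_2)=q. \qquad\square$$

So a jump comparable to $h$ continues to the side of the square within a number of rows that does not depend on $R$.

**Corollary 2.5.** Let $0<\tau\le1$. Let $u$ be balanced in $Q_R^\circ$, and on $\partial Q_R$ let $u=h$ where $j>\tau i$ and $u=0$ elsewhere. Then

$$D_1u(0)\le\frac{8h}{R},\qquad D_2u(0)\le\frac{8h}{\tau R}.$$

*Proof.* Lemma 2.1 gives (H2). Suppose that $q:=D_2u(0)>7h/R$. In the columns $\pm R$, the quantity $D_2u$ vanishes unless $|j|\ge\tau R-1$. Theorem 2.4 therefore gives $\tau R\le7h/q+1\le8h/q$. For $D_1u(0)$, use the rows $\pm R$, where $D_1u$ vanishes unless $|i|\ge R-1$. □

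## 3. THE SHARPEST POSSIBLE EDGE

Section 2 leaves room for horizontal and vertical edges. Their sharpness depends on the potential. Let $\chi$ be the inverse function of $\varphi'$, and for $s,t\ge0$ define

$$\psi(s):=s\varphi'(s)-\varphi(s)=\int_0^{\varphi'(s)}\chi(r)\,dr,\qquad \Lambda(t):=\sup\{s\ge0:\psi(s)\le\varphi(t)\}\in[0,\infty].$$

The function $\psi$ is continuous and strictly increasing, and $\psi(s)=\int_0^st\varphi''(t)\,dt$ if $\varphi\in C^2$. By convexity,

$$\max\{\varphi(s),\psi(s)\}\le s\varphi'(s)\le\varphi(2s). \tag{11}$$

**Theorem 3.1.** Suppose that (H1) holds, that (H2) holds on $Q_R$, and that $\mathcal Lu=0$ in $Q_R^\circ$. Then

$$\psi\big(D_ku(0)\big)\le\varphi(80h/R),\qquad k=1,2 .$$

*Proof.* Put $t:=h/R$. Using the symmetries of the square and the map $u\mapsto h-u$, we may assume that $k=2$ and that $q:=D_2u(0)=u(e_2)-u(0)$.

Suppose that $\psi(q)>\varphi(80t)$. By (11), $q>40t$, and since $q\le h$ we have $R\ge41$. By Theorem 2.3, $p:=u(e_1)-u(0)$ satisfies $|p|\le6t$. Changing $\varphi$ outside $[-2h,2h]$ affects neither the equation for $u$ nor the assumed inequality. We may therefore suppose that $\chi$ is defined on all of $\mathbb R$.

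*Step 1: a discrete Scherk surface.* Put $n:=\lfloor R/2\rfloor$, $m:=\lceil R/4\rceil$ and $\lambda:=2\varphi'(40t)/m$. Define $f$ and $g$ on $\mathbb Z$ by $f(0)=g(0)=0$ and

$$f(i+1)-f(i)=\chi\big(\varphi'(p)+\lambda i\big),\qquad g(j+1)-g(j)=q_j:=\chi\big(\varphi'(q)-\lambda j\big).$$

Then $\ell(i,j):=u(0)+f(i)+g(j)$ satisfies $\mathcal L\ell=\lambda-\lambda=0$, and it agrees with $u$ at $0$, $e_1$ and $e_2$.

The function $f$ is convex, so $f(i)\ge pi$. Its increments are at least $40t$ for $i\ge m$ and at most $-40t$ for $i\le-m$. Hence

$$f\ge-3h\ \text{ on }[-n,n],\qquad f(\pm n)\ge40t(n-m)-6tm\ge t(8.5R-54.5)>7h. \tag{12}$$

Let $Y\ge1$ be the least $j\ge0$ such that $j=R$ or $q_j\le4t$. Then $g$ is increasing up to $Y$, and

$$g(Y)>4h. \tag{13}$$

This is clear if $Y=R$. Otherwise $q_Y\le4t$, and the monotonicity of $\chi$ together with (11) gives

$$g(Y)\ge\frac1\lambda\int_{\varphi'(4t)}^{\varphi'(q)}\chi=\frac{\psi(q)-\psi(4t)}{\lambda}>\frac{36t\,\varphi'(40t)}{\lambda}=18tm>4h .$$

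*Step 2: the set $K$ enters the region where $\ell$ is steep in both directions.* Let $Q:=[-n,n]\times[-R,Y]$. In $Q$, the set $\{\ell<0\}$ is stable under downward moves and meets the bottom row in an interval, so it is connected or empty. Take $K$ from Lemma 2.2(b) with $C=\{0,1\}^2$.

By (12) and (13), $\ell>h$ on the top row, so $K$ does not meet that row. On the lateral sides, $f>7h$. On the bottom row, $g\le-qR<-40h$, so $\ell\ge0$ again forces $f>7h$. Thus $K$ contains a pixel with $f>7h$, whereas $f\le h$ on $C$.

Along a path in $K$ from $C$ to this pixel, let $z_1$ be the first pixel with $f>7h$. Its predecessor lies in the same row and has $f\le7h$ and $\ell\ge0$. Hence $g\ge-8h$ at $z_1$.

*Step 3: a pixel with two large differences.* Starting at $z_1$, move inside $K$ for as long as possible, each time either downwards or horizontally towards column $0$. A downward move lowers $g$. If $f(i)>0$, a horizontal move from column $i$ lowers $f$ by at least $f(i)/|i|$, by convexity. Since $0\le\ell\le h$ on $K$, induction shows that $f>6h$ and $g\ge-9h$ throughout.

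Let $z=(i,j)$ be the final pixel. There $g=\ell-u(0)-f<0$, so $j<0$. Since $g(j)\le qj$, we get $|j|\le9h/q<R/4$. Both possible moves from $z$ therefore lead to $Q\cap\partial^+K$, and (7) gives

$$D_1u(z)\ge\frac{f(i)}{|i|}>12t,\qquad D_2u(z)\ge q_{j-1}>12t .$$

But $z+Q_{R-n}\subset Q_R$ and $R-n\ge R/2$. This contradicts Theorem 2.3. □

The horizontal step attains this bound up to constants.

**Theorem 3.2.** Suppose that (H1) holds. Let $x(i,j):=h$ for $j\ge1$ and $x(i,j):=0$ for $j\le0$. On $S:=[-R,R]\times[-R,R+1]$, let $u$ solve $\mathcal Lu=0$ in $S^\circ$ with $u=x$ on $\partial S$. Then

(i) $u(0,1)-u(0,0)\ge\frac16\min\{h,\Lambda(h/(6R))\}$;

(ii) if $\varphi=\varphi_\alpha$, then $|u-x|\le2R\sqrt\alpha$ on $S$.

*Proof.* By uniqueness, $v:=u-h/2$ satisfies $v(i,1-j)=-v(i,j)$. In both parts, $f$ denotes the even convex function on $[-R,R]$ with

$$f(0)=0,\qquad f(i+1)-f(i)=\chi\big(\lambda(i+\tfrac12)\big),$$

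for a suitable $\lambda>0$. We write $S^+:=S\cap\{j\ge1\}$.

(i) Put $\theta:=h/6$ and $\lambda:=\varphi'(\theta/R)/R$, so that $0\le f\le\theta$. Let $m\ge1$ be the least integer for which $d:=\theta/(m-\frac12)$ satisfies $2d\le\Lambda(\theta/R)$. The candidates for $d$ are $h/3,h/9,h/15,\dots$, with consecutive ratios at most $3$. Hence $d\ge\min\{h/3,\Lambda(\theta/R)/6\}$.

For $j\ge m$ define $g$ by $g(m)=0$ and

$$g(j+1)-g(j)=\chi\big(\max\{\varphi'(2d)-\lambda(j-m+1),\,0\}\big).$$

Then $0\le g\le\psi(2d)/\lambda\le\varphi(\theta/R)/\lambda\le\theta$, by (11). Put

$$W(i,j):=\begin{cases}(\theta+f(i))\,\dfrac{j-1/2}{m-1/2}&\text{if } 0\le j\le m,\\[2mm] \theta+f(i)+g(j)&\text{if } j\ge m.\end{cases}$$

In the rows $1\le j<m$, the function $W$ is affine in $j$ and convex in $i$. Its vertical increments below row $m$ are at most $2d$. So in the rows $j\ge m$, the horizontal terms of $\mathcal LW$ add up to $\lambda$ and the vertical ones to at least $-\lambda$. Hence $\mathcal LW\ge0$ on $S^+\cap S^\circ$. Moreover, $W\le3\theta=v$ on $S^+\cap\partial S$.

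Suppose that $W-v$ has a positive maximum $M$ over $S^+$, and take a maximum point $z$ with the largest $i+j$. Then $z\in S^\circ$. At all four neighbours of $z$ we have $W-v\le M$; a neighbour in row $0$ has the value $-M$, by oddness. The inequality is strict at the upper neighbour. By (6), $\mathcal LW(z)<\mathcal Lv(z)=0$, a contradiction. Thus $v\ge W$ on $S^+$, and

$$u(0,1)-u(0,0)=2v(0,1)\ge2W(0,1)=d .$$

(ii) Here $\chi(r)=\sqrt\alpha\,r/\sqrt{1-r^2}$ is increasing and convex on $[0,1)$, with integral $\sqrt\alpha$. Take $\lambda:=1/R$, and define $g(1)=0$ and $g(j+1)-g(j)=\chi(1-j/R)$ for $1\le j\le R$. Comparing the midpoint sum and the lower sum with the integral gives $0\le f,g\le R\sqrt\alpha$. Hence

$$W(i,j):=h-2R\sqrt\alpha+f(i)+g(j)\le h\quad\text{on } S^+.$$

Suppose that $W-u$ has a positive maximum over $S^+$, and choose $z=(i,j)\in S^\circ$ as before. If $j\ge2$, then $\mathcal Lu(z)>\mathcal LW(z)=0$. If $j=1$, the two horizontal terms and the upward term of $\mathcal Lu(z)$ add up to at least $\lambda+(1-\lambda)=1$, while the downward term exceeds $-1$. Both cases contradict $\mathcal Lu(z)=0$. So $h-2R\sqrt\alpha\le u\le h$ on $S^+$, and symmetry gives the lower half. □

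## 4. PARTICULAR POTENTIALS AND THE CONTINUOUS PROBLEM

Let $J(R,h)$ be the supremum of $D_2u(0)$ over all $u:Q_R\to[0,h]$ that solve (2) in $Q_R^\circ$. Theorems 3.1 and 3.2(i) give the following law.

**Corollary 4.1.** Under (H1), for all $R\ge1$ and $h>0$,

$$\tfrac16\min\Big\{h,\ \Lambda\Big(\frac h{6R}\Big)\Big\}\ \le\ J(R,h)\ \le\ \min\Big\{h,\ \Lambda\Big(\frac{80h}R\Big)\Big\}.$$

In particular, $J(R,h)$ is bounded by a finite function of $h/R$ if and only if $\psi$ is unbounded.

Table 1 shows three potentials that behave quite differently.

| $\varphi(t)$ | $\psi(s)$ | $\Lambda(t)$ |
|---|---|---|
| $\lvert t\rvert^\gamma,\ \gamma>1$ | $(\gamma-1)s^\gamma$ | $(\gamma-1)^{-1/\gamma}\,t$ |
| $\lvert t\rvert-\log(1+\lvert t\rvert)$ | $\log(1+s)-\frac{s}{1+s}$ | $e^{(1+o(1))t}$ as $t\to\infty$ |
| $\sqrt{t^2+\alpha}-\sqrt\alpha$ | $\sqrt\alpha-\frac{\alpha}{\sqrt{s^2+\alpha}}$ | infinite exactly for $t\ge\sqrt{3\alpha}$ |

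**Tab. 1.** The function $\Lambda$ for three potentials.

For $\varphi_\alpha$ and $t\le\sqrt\alpha$ we have

$$\psi(2t)\ge\frac{4t^2}{(5+\sqrt5)\sqrt\alpha}\ge\frac{t^2}{2\sqrt\alpha}\ge\varphi_\alpha(t),$$

so $\Lambda(t)\le2t$. Together with Theorem 3.2(ii), this gives

$$J(R,h)\le\frac{160h}R\quad\text{if } h\le\frac{R\sqrt\alpha}{80},\qquad\qquad J(R,h)\ge h-4R\sqrt\alpha\quad\text{always}.$$

The contrast needed to carry a horizontal edge across the square is therefore of order $R\sqrt\alpha$.

For example, take $h=255$, $R=40$ and the value $\alpha=0.05$ preferred in [12]. The restored horizontal step keeps a jump of more than $219$ gray levels. By Corollary 2.5, the restored diagonal step has differences of at most $51$ gray levels at the centre, and no choice of $\alpha>0$ raises them above this bound.

The upper bounds survive refinement of the grid.

**Corollary 4.2.** Suppose that (H1) holds. Let $U\in C^1([-1,1]^2)$ take values in $[0,h]$ and solve $\partial_1\varphi'(\partial_1U)+\partial_2\varphi'(\partial_2U)=0$ weakly. Then

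$$\min_k|\partial_kU(0)|\le6h,\qquad \max_k\psi\big(|\partial_kU(0)|\big)\le\varphi(80h).$$

*Proof.* Put $U_R(z):=RU(z/R)$, and let $u_R$ solve (2) in $Q_R^\circ$ with $u_R=U_R$ on $\partial Q_R$. Then $0\le u_R\le Rh$. Let $e=(z,z+e_k)$ run over the adjacent pairs that meet $Q_R^\circ$, and let $\nabla_e$ denote the increment along $e$. Let $\sigma_e$ be the mean of $\varphi'(\partial_kU_R)$ over the unit segment perpendicular to $e$ with the same midpoint.

A continuous divergence-free field has zero flux through the boundary of a square. Summation by parts therefore gives $\sum_e\sigma_e\nabla_e(u_R-U_R)=0$. By (2), the same holds with $\varphi'(\nabla_eu_R)$ in place of $\sigma_e$.

As $R\to\infty$, we have $\sigma_e=\varphi'(\nabla_eU_R)+o(1)$ uniformly. Minimality gives $\sum_e\varphi(\nabla_eu_R)=O(R^2)$, and hence $\sum_e|\nabla_eu_R|=O(R^2)$. It follows that

$$\sum_e\big(\varphi'(\nabla_eu_R)-\varphi'(\nabla_eU_R)\big)\big(\nabla_eu_R-\nabla_eU_R\big)=o(R^2).$$

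Fix $\varepsilon\in(0,1)$. The increments of $U_R$ are bounded and $\varphi'$ is strictly increasing, so only $o(R^2)$ pairs have $|\nabla_e(u_R-U_R)|>\varepsilon$. For large $R$, some pixel within distance $\varepsilon R$ of the origin belongs to no such pair. Apply Theorems 2.3 and 3.1 at this pixel, on a square of radius at least $(1-\varepsilon)R$. Then let $R\to\infty$ and $\varepsilon\to0$. □

**Corollary 4.3.** Suppose that (H1) holds, that $\varphi\in C^2$ with $\varphi'$ and $\varphi''$ bounded, and that $\int_0^\infty t\varphi''(t)\,dt=\infty$. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, with boundary datum in $W^{1,2}(\Omega)\cap L^\infty(\Omega)$. Then the relaxation to $BV(\Omega)$ of the Dirichlet problem for (3) has a locally Lipschitz minimizer.

*Proof.* We use the standard regularization recalled in [4, Proposition 1.1 and Section 2]. For $0<\delta<1$, the minimizers $U_\delta$ for the potential $\varphi(t)+\delta t^2/2$ belong to $C^1(\Omega)$ and take values in a fixed interval, of length $h$ say. As $\delta\to0$, a subsequence converges in $L^1$ to a minimizer of the relaxed problem.

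Apply Corollary 4.2, rescaled, on a closed square of half-side $r$ contained in $\Omega$. At its centre,

$$\psi\big(|\partial_kU_\delta|\big)\le\varphi(80h/r)+\tfrac12(80h/r)^2 .$$

Since $\psi$ is unbounded, the gradients are locally bounded uniformly in $\delta$, and the limit is locally Lipschitz. □

This includes the second potential of Table 1, which has the endpoint exponent $\mu=2$ excluded in [4].

## 5. CONCLUDING REMARKS

Deep inside a cluster of noisy pixels, the four-neighbour functional with a potential satisfying (H1) can keep only horizontal and vertical edges sharp. The potential determines how sharp these can be, through the function $\psi$. It has no influence on the obstruction (4) to sharp corners and oblique edges, which also holds for every limit of minimizers as $\alpha\to0$.

The proofs rely on planarity and on the bilinear solutions. The best constant in (4), and the corresponding questions for eight neighbours or for three-dimensional data, remain open.
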